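# Improved Learning Rates for Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the statistical setting in which a learner sees $n$ samples from a distribution on the unit ball and chooses $k$ subspaces of dimension $r$. Its loss is the expected $z$-th power of the distance to the nearest subspace. This includes PCA and $k$-means. We determine the dimension-free learning rate up to small factors.

For $z\ge2$ we prove the rate $O(\sqrt{k(r+1)\log(2k)/n})$. For $1\le z<2$ we improve the best known rate from $\tilde O(\sqrt{kr^2/n})$ to $\tilde O(\sqrt{kr/n})$, which is optimal up to logarithms. Both proofs build on the close projection property from distributed PCA.

We also show that the logarithm of $k$ cannot be removed. Every algorithm for $k$-means has worst-case excess risk $\Omega(\sqrt{k\log k/(n\log\log k)})$ for all $n\ge k\log k$. Hence the classical lower bound $\sqrt{k/n}$ is not the minimax rate, which is now known to within a factor $\sqrt{\log\log k}$.

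## 1 Introduction

Clusterings are usually computed on a sample and then applied to unseen data, so one wants to know how large the sample must be. A general model is subspace clustering, where each of $k$ centers is an $r$-dimensional subspace and a point pays the $z$-th power of its distance to the nearest center. The exponent $z=2$ gives $k$-means and projective clustering. Smaller exponents are used for robustness to outliers. Since the data may lie in a high dimensional feature space, the bounds should not depend on the ambient dimension.

For $k$-means, Bartlett, Linder and Lugosi (1998) proved that the excess risk is $\Omega(\sqrt{k/n})$ in high dimension. A long sequence of upper bounds led to the rate $O(\sqrt{k\log k/n})$ of Cohen-Addad, Lattanzi and Schwiegelshohn (2025). For subspaces, Fefferman, Mitter and Narayanan (2016) obtained $\tilde O(\sqrt{kr/n})$ when $z=2$. Bucarelli, Larsen, Schwiegelshohn and Toftrup (2023) proved the lower bound $\Omega(\sqrt{kr/n})$ for that case, and the upper bound $\tilde O(\sqrt{kr^2/n})$ for general $z$.

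These results leave two questions. First, do the robust objectives need $r$ times more samples than the squared objective? Second, are the logarithmic factors real, or is the rate simply the square root of $k(r+1)/n$?

We approach them through an idea of Balcan, Kanchanapally, Liang and Woodruff (2014), who built on Feldman, Schmidt and Sohler (2013). Data truncated to its leading principal components may be far from the original data, and yet the two have *close projections* on every candidate solution. Moreover, the truncation can be done separately on each part of the data, with an error proportional to the cost of that part. They used this to save communication. We use it to bound how well a solution can fit random noise.

**Our Contributions.**

*Improved Dependence on the Sample Size:* For $z\ge2$, Theorem 2 gives the rate $O(\sqrt{k(r+1)\log(2k)/n})$, with no logarithm of $n$ or $r$. It follows from a general bound for losses that are maxima of affine functions (Lemma 3). Close projection shows that each principal component of the data matters at only $O(\log k)$ of the scales in a chaining argument.

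*Improved Dependence on the Subspace Dimension:* For $1\le z<2$, Theorem 4 gives $\tilde O(\sqrt{kr/n})$, and Theorem 7 gives a matching lower bound up to logarithms. This answers the first question. The proof summarizes the points near each center by their own principal components.

*Lower Bounds:* Theorem 6 shows that the minimax excess risk of $k$-means exceeds $\sqrt{k/n}$ by a factor $\Omega(\sqrt{\log k/\log\log k})$. Theorem 7 shows that the same factor is present in uniform convergence for every $r\ge 1$ and $z$. This answers the second question.

Some gaps remain. Our upper and lower bounds differ by $\sqrt{\log\log k}$ for $z\ge2$, and also by logarithms of $n$ for $z<2$. For $r\ge1$, the logarithmic lower bound concerns uniform convergence. Against arbitrary learners we prove it only for $k$-means.

**Related Work.** Earlier dimension-free bounds for $k$-means include $O(k/\sqrt n)$ by Biau, Devroye and Lugosi (2008), and bounds with logarithms of $n$ by Foster and Rakhlin (2019) and Appert and Catoni (2021). The $k$-means case of Theorem 2 is due to Cohen-Addad et al. (2025), and we do not claim it as new. Our proofs do not use their result. Lin, Mirrokni and Woodruff (2026) study coresets for a single subspace, where the sample may be reweighted.

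The proof of Lemma 3 also borrows three known devices:

- chaining by Gaussian perturbation and mutual information (Appert and Catoni, 2021; Asadi, Abbe and Verdú, 2018);
- regularized surrogates, as in van Handel's (2018) approach to Talagrand's ellipsoid theorem;
- charging errors to the entropy of a maximizing index (Russo and Van Roy, 2016).

A factor $\log k$ is known to occur in the VC dimension of $k$-fold unions of halfspaces (Csikós, Mustafa and Kupavskii, 2019). A clustering lower bound needs more, namely a constant margin and many exactly optimal solutions. We obtain these from the codes of Ashikhmin, Barg and Vlăduţ (2001) and the nibble method of Rödl (1985).

## 2 Preliminaries

**Learning Model.** The points $p_1,\dots,p_n$ are drawn independently from a distribution $\mu$ on the unit ball of $\mathbb R^d$.

**Definition 1.** In linear (or affine) $r$-Subspace $k$-Clustering with exponent $z\ge1$, a solution $\mathcal L$ consists of $k$ linear (or affine) subspaces of dimension $r$. Its risk and empirical risk are
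$$R(\mathcal L)=\mathbb E_{p\sim\mu}\,d^z(p,\mathcal L),\qquad R_n(\mathcal L)=\frac1n\sum_i d^z(p_i,\mathcal L),$$
where $d(p,\mathcal L)$ is the distance from $p$ to the nearest subspace.

The affine case with $r=0$ and $z=2$ is $k$-means. We only consider centers that meet the unit ball. Any other center can be translated to meet it without increasing its distance to any point of the ball.

The *excess risk* of an output $\hat{\mathcal L}$ is $\mathbb E R(\hat{\mathcal L})-\min R$. The *uniform deviation* is $\mathrm{dev}(\mu)=\mathbb E\sup_{\mathcal L}|R(\mathcal L)-R_n(\mathcal L)|$. A minimizer of $R_n$ has excess risk at most $2\,\mathrm{dev}(\mu)$. Hidden constants depend only on $z$.

**Gaussian Averages.** For $T\subseteq\mathbb R^n$, let $G(T)=\mathbb E\sup_{f\in T}\langle g,f\rangle$, where $g$ is standard Gaussian. The following are standard (Ledoux and Talagrand, 1991).

**Fact 1.**

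(a) If the loss vectors $(d^z(p_i,\mathcal L))_i$ have Gaussian average at most $G_0$ for every sample, then $\mathrm{dev}(\mu)=O(G_0/n+1/\sqrt n)$.

(b) Applying a $c$-Lipschitz function to each coordinate multiplies $G$ by at most $c$.

(c) If $T_1,\dots,T_N$ lie in the ball of radius $b$ about the origin, then $G(\bigcup_j T_j)\le\max_jG(T_j)+b\sqrt{2\ln N}$.

**Gaussian Channels.** Mutual information $I$ is measured in nats. Let $X$ be a random vector with finite range, and let $W$ be any side information. Let $Y(u)=uX+B(u)$, where the Brownian motion $B$ is independent of $(X,W)$. Write $Y^u$ for the path up to time $u$.

**Fact 2.**

(a) $I(X;Y^u\mid W)=\frac12\int_0^u\mathbb E\|X-\mathbb E[X\mid W,Y^v]\|^2dv$ (Guo, Shamai and Verdú, 2005).

(b) $I(X;Y^u\mid W)\le\frac12\sum_e\ln(1+u\,\mathbb E\langle X-X',v_e\rangle^2)$ for any function $X'$ of $W$ and any orthonormal basis $(v_e)$.

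(c) If $g$ is standard Gaussian, then $\mathbb E\|\mathbb E[g\mid W]\|^2\le2I(g;W)$.

Part (b) is the Gaussian capacity bound. Part (c) holds because a law with mean $m$ has divergence at least $\|m\|^2/2$ from the standard Gaussian.

## 3 Tradeoff between Sample Size and Solution Quality

We use close projection in the following form, which is the main inequality in Balcan et al.'s lemma for test matrices that need not be orthonormal.

**Lemma 1.** *Let $\Pi$ project onto the right singular vectors of $\mathbf A$ whose squared singular values exceed $\tau$. Then $\|\mathbf A(\mathbf I-\Pi)\mathbf X\|_F^2\le\tau\|\mathbf X\|_F^2$ for every $\mathbf X$.*

Indeed, $\mathbf A(\mathbf I-\Pi)$ has spectral norm at most $\sqrt\tau$.

To see why this helps, imagine describing a solution at finer and finer accuracies. Ordinary chaining pays for all directions at every accuracy, and so loses a factor $\log n$. But at a given accuracy, the trailing components can be ignored by Lemma 1. The leading components are few, so they can be described with extra precision at little cost. Only a band of components in between must be paid for. This leads to our first theorem.

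**Theorem 2.** *For $z\ge2$, in both the linear and the affine case, every $\mu$ satisfies*
$$\mathrm{dev}(\mu)=O\Big(\sqrt{k(r+1)\log(2k)/n}\Big).$$

A squared distance is an affine function of the projection matrix of the center. So the theorem reduces to the following lemma.

**Lemma 3.** *Let $f_i(\theta)=\max_{j\le m}(b_{ij}+\langle\varphi_{ij},\theta\rangle)$ for $i\le n$, where $\|\varphi_{ij}\|\le1$ and the $b_{ij}$ are arbitrary. Then for every $b>0$,*
$$\mathbb E\sup_{\|\theta\|\le b}\sum_ig_if_i(\theta)=O\big(b\sqrt{n\log(2m)}\big).$$

**Proof Sketch:** We reveal regularized versions of the maximizer through Gaussian channels of doubling strength. The error in predicting $f_i$ has two sources. One is ignorance of the active index $j$, and over all scales this costs at most its entropy $\ln m$. The other is ignorance of the active affine function. It is confined to the band described above, and each component stays in the band for $O(\log m)$ scales. Strong convexity makes the information costs summable as well. See Appendix A. ∎

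**Remark 1.** Lemma 3 constrains only the total norm of the parameters. So Theorem 2 extends to centers of different dimensions $r_j$, with $\sum_j(r_j+1)$ in place of $k(r+1)$.

### 3.1 Guarantees for Exponents below Two

When $z<2$, the loss is not a Lipschitz function of the squared distance. We then need errors that shrink for points near a center.

**Theorem 4.** *In both the linear and the affine case, every $\mu$ satisfies*
$$\mathrm{dev}(\mu)=\begin{cases}O\big(\sqrt{k(r+1)\log(2kn)/n}\big)&\text{if }1<z<2,\\[2pt] O\big(\sqrt{k(r+1)\log(2k)\log^3(2n)/n}\big)&\text{if }z=1.\end{cases}$$

The tool is a local summary. Fix the sample and a radius $0<\rho\le2$, and let $\tilde p_i=(p_i,1)$. For $S\subseteq[n]$, take the matrix $\mathbf M_S=\sum_{i\in S}\tilde p_i\tilde p_i^\top$ and lower all its eigenvalues above $1$ to $1$. Call the result $\mathbf N_S$, and put
$$\psi_i^S=(\rho^2\mathbf I+\mathbf N_S)^{-1/2}\tilde p_i.$$

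**Lemma 5.** *There is $t=O((r+1)\log(4/\rho))$ with the following property. For every center $L$ there are a set $S$ with $|S|\le t$ and a matrix $\Theta$ with $\|\Theta\|_F=O(\rho\sqrt t)$ such that*

1. *$d^2(p_i,L)=\rho^2\|\psi_i^S\|^2+(\psi_i^S)^\top\Theta\,\psi_i^S$ for all $i$;*
2. *$\|\psi_i^S\|^2\le9$ whenever $d(p_i,L)\le\rho$.*

**Proof Sketch:** The set $S$ is chosen greedily among the points near $L$. As in the close projection argument, the capped spectrum bounds the squared Frobenius norm by a trace. That trace is the cost of $S$ with respect to $L$, which is at most $t\rho^2$. The factor $\rho$ gained in $\|\Theta\|_F$ offsets the Lipschitz constant of the square root. See Appendix B. ∎

## 4 Lower Bounds for Subspace Clustering

In this section $k$ exceeds an absolute constant and $n\ge1$ is arbitrary.

**Theorem 6.** *Let $d\ge2k$. For every learning algorithm for $k$-means there is a distribution on which its excess risk is*
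$$\Omega\Big(\min\Big\{1,\sqrt{\frac{k\log k}{n\log\log k}}\Big\}\Big).$$

**Theorem 7.** *Consider linear subspaces with $r\ge1$ and $d\ge2kr$.*

*(a) For each $z\ge1$, some $\mu$ has $\mathrm{dev}(\mu)=\Omega\big(\min\{1,\sqrt{kr\log k/(n\log\log k)}\}\big)$.*

*(b) For $1\le z\le2$, every learning algorithm has excess risk $\Omega(\min\{1,\sqrt{kr/n}\})$ on some distribution.*

For $z=2$, part (b) is the bound of Bucarelli et al. (2023).

**Proof Sketch:** We construct $\Theta(kq)$ points, where $q=\Theta(\log k/\log\log k)$. The best clusters are certain lines of $q$ points in a code, and each point lies on $2^{4q}$ such lines. Every disjoint family of the right number of lines gives an exactly optimal solution.

We then increase the masses of a random half of the points and decrease the others. There are so many lines that an optimal solution can be assembled from heavier points alone. To compete, the learner must estimate $\Theta(kq)$ signs, although it chooses only $k$ centers. See Appendix C. ∎

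**Application to $k$-Means Clustering.** By Theorems 2 and 6, for all $\epsilon$ below an absolute constant, the number of samples needed for excess risk $\epsilon$ lies between $\Omega\big(\frac{k\log k}{\epsilon^2\log\log k}\big)$ and $O\big(\frac{k\log k}{\epsilon^2}\big)$.

## A Guarantees for Exponents at Least Two

### A.1 Proof of Lemma 3

By scaling, take $b=1$. By continuity, it suffices to treat a finite subset of the ball. Let $\theta^*=\theta^*(g)$ be a maximizer. Put $f_i^*=f_i(\theta^*)$, and let $j_i$ be the first index attaining this maximum. We must bound $\mathbb E\langle g,f^*\rangle$.

**Surrogates.** Define
$$e_i(\theta)=\max\{f_i(\theta)-f_i^*,\ f_i^*-b_{ij_i}-\langle\varphi_{ij_i},\theta\rangle\},\qquad\ell(\theta)=\sum_ie_i(\theta)^2.$$
Both $f_i(\theta)$ and $b_{ij_i}+\langle\varphi_{ij_i},\theta\rangle$ lie within $e_i(\theta)$ of $f_i^*$. Each $e_i$ is convex and nonnegative, so $\ell$ is convex. Also $\ell(\theta^*)=0$.

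Let $H=16\log_2(2m)$ and $S=\lceil\log_2(2n)\rceil$. For $1\le s\le S$, put $t_s=2^s$ and $\beta_s=t_s/(nH)$, and put $\beta_0=0$. Let $\theta_s$ minimize $\Phi_s(\theta)=\|\theta\|^2+\beta_s\ell(\theta)$, so that $\theta_0=0$. By strong convexity,
$$\Phi_s(\theta)\ge\Phi_s(\theta_s)+\|\theta-\theta_s\|^2\quad\text{for all }\theta.\tag{1}$$
Hence $\Phi_s(\theta_s)\ge\Phi_{s-1}(\theta_{s-1})+\|\theta_s-\theta_{s-1}\|^2+\frac12\beta_s\ell(\theta_s)$. Since $\Phi_S(\theta_S)\le\Phi_S(\theta^*)\le1$, summing gives
$$\sum_s\|\theta_s-\theta_{s-1}\|^2\le1,\qquad\sum_s\beta_s\ell(\theta_s)\le2.\tag{2}$$

**Channels.** Let $\mathbf A$ have the $nm$ rows $\varphi_{ij}$. Let $(\lambda_e,v_e)$ be the eigenpairs of $\mathbf A^\top\mathbf A/n$, so that $\sum_e\lambda_e\le m$. Define two matrices for each $s$:

- $\Pi_s$ projects onto the $v_e$ with $\lambda_e>1/t_s$;
- $\Gamma_s$ has eigenvectors $v_e$ and eigenvalues $\gamma_{se}=\max\{1,t_s\lambda_e/m\}$.

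At stage $s$ we observe
$$Y_s(u)=u\,\Gamma_s^{1/2}\theta_s+B_s(u),\qquad0\le u\le2t_s,$$
with Brownian motions independent of each other and of $g$. Let $\m_{s}$ denote all observations through stage $s$.

Let $h_s=\sum_iI(j_i;Y_s\mid\mathcal F_{s-1})$, where $\mathcal F_s$ is the $\sigma$-field of these observations. By the chain rule,
$$\sum_sh_s\le n\ln m.\tag{3}$$
Write $X=\Gamma_s^{1/2}\theta_s$. Then
$$I(j_i;Y_s\mid\mathcal F_{s-1})=I(X;Y_s\mid\mathcal F_{s-1})-I(X;Y_s\mid\mathcal F_{s-1},j_i).$$
By Fact 2(a) and the Pythagorean theorem, this equals
$$\frac12\int_0^{2t_s}\mathbb E\big\|\mathbb E[X\mid\mathcal F_{s-1},Y_s^u,j_i]-\mathbb E[X\mid\mathcal F_{s-1},Y_s^u]\big\|^2du.$$

Choose a deterministic $u_s\in[t_s,2t_s]$ at which the sum over $i$ of these integrands is at most $2h_s/t_s$. Let $\mathcal G_s$ be generated by $\mathcal F_{s-1}$ and $Y_s^{u_s}$. Put
$$\hat\theta_s=\mathbb E[\theta_s\mid\mathcal G_s],\qquad\hat\theta_{si}=\mathbb E[\theta_s\mid\mathcal G_s,j_i],\qquad\hat\theta_0=0.$$
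Since $\Gamma_s\succeq\mathbf I$,
$$\sum_i\mathbb E\|\hat\theta_{si}-\hat\theta_s\|^2\le2h_s/t_s.\tag{4}$$

Finally, define
$$\varepsilon_s=\mathbb E\,\ell(\hat\theta_s),\qquad W=\sum_st_s\varepsilon_s,\qquad D_s=\mathbb E\|\theta_s-\hat\theta_{s-1}\|^2.$$

**Claim 1.** *$W=O(nH)$ and $\sum_sD_s=O(1)$.*

*Proof.* Apply (1) at $\hat\theta_s$ and take expectations. Since $\mathbb E\|\hat\theta_s\|^2\le\mathbb E\|\theta_s\|^2$, we get $\mathbb E\|\hat\theta_s-\theta_s\|^2\le\beta_s\varepsilon_s$. Together with (2), this gives
$$\sum_sD_s\le2+2W/(nH).\tag{5}$$

Next we bound $\varepsilon_s$. Let $\bar f_i=\mathbb E[f_i^*\mid\mathcal G_s,j_i]$. For fixed $j_i$, the formula for $e_i$ is jointly convex in $(\theta,f_i^*)$ and $1$-Lipschitz in each. Jensen's inequality therefore gives
$$e_i(\hat\theta_s)\le\mathbb E[e_i(\theta_s)\mid\mathcal G_s,j_i]+\|\hat\theta_{si}-\hat\theta_s\|+|f_i^*-\bar f_i|.\tag{6}$$

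The conditional mean $\bar f_i$ has no larger mean squared error than the $(\mathcal G_s,j_i)$-measurable estimate
$$b_{ij_i}+\big\langle\varphi_{ij_i},\ \Pi_s\Gamma_s^{-1/2}Y_s(t_s)/t_s+(\mathbf I-\Pi_s)\hat\theta_{s-1}\big\rangle.$$
This estimate differs from $f_i^*$ by at most
$$e_i(\theta_s)+\frac{|\langle\varphi_{ij_i},\Pi_s\Gamma_s^{-1/2}B_s(t_s)\rangle|}{t_s}+|\langle\varphi_{ij_i},(\mathbf I-\Pi_s)(\theta_s-\hat\theta_{s-1})\rangle|.$$

By Lemma 1, the squares of the last terms sum to at most $(n/t_s)\|\theta_s-\hat\theta_{s-1}\|^2$. Since $B_s$ is independent of $j_i$, the expected squares of the middle terms sum to $\nu_s/t_s$, where
$$\nu_s=\mathbb E\sum_i\varphi_{ij_i}^\top\Pi_s\Gamma_s^{-1}\varphi_{ij_i}.$$
For every eigenvalue $\lambda$,
$$\sum_s\frac{\mathbf 1[t_s\lambda>1]}{\max\{1,t_s\lambda/m\}}\le\log_2m+3.$$
Hence $\sum_s\nu_s\le n(\log_2m+3)$.

Now take $L^2$ norms in (6), square, sum over $i$, and use (4):
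$$t_s\varepsilon_s\le16\,t_s\mathbb E\,\ell(\theta_s)+8h_s+4\nu_s+4nD_s.$$
Summing over $s$ and using (2), (3) and (5) gives $W\le O(nH)+8W/H$. Since $H\ge16$, we get $W=O(nH)$. The second statement then follows from (5). ∎

**Claim 2.** *$\sum_sI(g;\mathcal F_s)/t_s=O(1)$.*

*Proof.* Let $I_s=I(g;Y_s\mid\mathcal F_{s-1})=I(\theta_s;Y_s\mid\mathcal F_{s-1})$. Apply Fact 2(b) with $X'=\Gamma_s^{1/2}\hat\theta_{s-1}$. Since $\ln(1+\gamma x)\le\ln\gamma+x$ for $\gamma\ge1$,
$$I_s\le t_sD_s+\frac12\sum_e\ln\gamma_{se}.$$
The $t_s$ are geometric, so $\sum_s(\ln\gamma_{se})/t_s=O(\lambda_e/m)$. With Claim 1, this gives $\sum_sI_s/t_s=O(1)$. Finally, $I(g;\mathcal F_s)=\sum_{s'\le s}I_{s'}$, so $\sum_sI(g;\mathcal F_s)/t_s\le2\sum_sI_s/t_s$. ∎

**Completing the proof.** Let $f^s=(f_i(\hat\theta_s))_i$, and put $\varepsilon_0=n$. Then $f^s$ is $\mathcal F_s$-measurable, $f^0$ is constant, and $\mathbb E\|f^s-f^*\|^2\le\varepsilon_s$. By Fact 2(c),
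$$\begin{aligned}\mathbb E\langle g,f^*\rangle&=\sum_s\mathbb E\langle\mathbb E[g\mid\mathcal F_s],f^s-f^{s-1}\rangle+\mathbb E\langle g,f^*-f^S\rangle\\&\le\sum_s\sqrt{2I(g;\mathcal F_s)}\,\big(\sqrt{\varepsilon_s}+\sqrt{\varepsilon_{s-1}}\big)+\sqrt{n\varepsilon_S}.\end{aligned}$$
By Cauchy–Schwarz and the two claims, the sum is $O(\sqrt{nH})$. Also $n\varepsilon_S\le t_S\varepsilon_S\le W$. ∎

### A.2 Proof of Theorem 2

Write a center as $L=a+U$, where $U$ is linear, $a\perp U$ and $\|a\|\le1$. If $\mathbf P$ projects onto $U$, then
$$d^2(p,L)=\|p\|^2-\big\langle(pp^\top,2p,-1),\ (\mathbf P,a,\|a\|^2)\big\rangle.$$
The two vectors have squared norms at most $6$ and $r+2$. Concatenate the parameters of the $k$ centers into one vector. Then $-d^2(p_i,\mathcal L)$ is a maximum of $k$ affine functions of that vector.

By Lemma 3, the squared distances have Gaussian average $O(\sqrt{k(r+1)n\log(2k)})$. The map $u\mapsto u^{z/2}$ is Lipschitz on $[0,4]$, so Fact 1(a) and (b) finish the proof. ∎

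## B Guarantees for Exponents below Two

### B.1 Proof of Lemma 5

With $L=a+U$ as above, let $\mathbf R=[\mathbf I-\mathbf P,\,-a]$ and $\mathbf Q=\mathbf R^\top\mathbf R$. Then $d^2(p_i,L)=\tilde p_i^\top\mathbf Q\tilde p_i$.

Since $\mathbf R\mathbf R^\top=\mathbf I-\mathbf P+aa^\top$, the matrix $\mathbf Q$ has $r+1$ zero eigenvalues. The others equal $1$, except possibly one in $[1,2]$. In particular $\|\mathbf Q-\mathbf I\|_F^2\le r+2$.

Start with $S=\emptyset$. While some $i$ satisfies
$$d(p_i,L)\le\rho\quad\text{and}\quad\tilde p_i^\top(\rho^2\mathbf I+\mathbf M_S)^{-1}\tilde p_i>7,$$
add it to $S$. Each addition increases $\ln\det(\mathbf I+\mathbf M_S/\rho^2)$ by more than $\ln8>2$. At all times, $\mathrm{tr}\,\mathbf M_S\le2|S|$ and $\mathrm{tr}(\mathbf Q\mathbf M_S)\le|S|\rho^2$.

Apply Hadamard's inequality in an eigenbasis of $\mathbf Q$. Use concavity of the logarithm on the kernel of $\mathbf Q$, and $\ln(1+x)\le x$ on its complement. This gives
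$$2|S|\le(r+1)\ln\Big(1+\frac{2|S|}{(r+1)\rho^2}\Big)+|S|.$$
So the process stops with $|S|\le t$ for some $t=O((r+1)\log(4/\rho))$, which we take to be at least $r+2$.

Let $\mathbf B=\rho^2\mathbf I+\mathbf N_S$. Then $\mathbf B^{-1}\preceq(\rho^2\mathbf I+\mathbf M_S)^{-1}+\mathbf I$. The stopping rule and $\|\tilde p_i\|^2\le2$ give statement 2.

Statement 1 holds with $\Theta=\mathbf B^{1/2}\mathbf Q\mathbf B^{1/2}-\rho^2\mathbf I$. This matrix has the same eigenvalues as
$$\mathbf Q^{1/2}\mathbf B\mathbf Q^{1/2}-\rho^2\mathbf I=\rho^2(\mathbf Q-\mathbf I)+\mathbf Q^{1/2}\mathbf N_S\mathbf Q^{1/2}.$$
The last term is positive semidefinite, with spectral norm at most $2$ and trace at most $t\rho^2$. Hence $\|\Theta\|_F\le\rho^2\sqrt{r+2}+\rho\sqrt{2t}$. ∎

### B.2 Proof of Theorem 4

Let $T_\rho$ be the set of vectors $(\min\{d^2(p_i,\mathcal L),\rho^2\})_i$. Apply Lemma 5 to each center, obtaining pairs $(S_j,\Theta_j)$. The $i$-th coordinate is then the minimum of $\rho^2$ and of
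$$\rho^2\|\psi_i^{S_j}\|^2+\big\langle\Theta_j,\ \psi_i^{S_j}(\psi_i^{S_j})^\top\big\rangle$$
over those $j$ with $\|\psi_i^{S_j}\|^2\le9$. The other centers are farther than $\rho$ from $p_i$.

For fixed $S_1,\dots,S_k$, Lemma 3 applies with $m=k+1$ and $b=O(\rho\sqrt{kt})$. There are at most $(n+1)^{kt}$ choices of these sets, and the vectors in $T_\rho$ have norm at most $\rho^2\sqrt n$. By Fact 1(c),
$$G(T_\rho)=O\Big(\rho\sqrt{ktn\log(2k)}+\rho^2\sqrt{ktn\log(2n)}\Big).$$

Put $\rho_s=2^{1-s}$ and $J=\lceil\log_2n\rceil$. For $0\le u\le4$,
$$u^{z/2}=\sum_{s=0}^J\Big[\min\{u,\rho_s^2\}^{z/2}-\min\{u,\rho_{s+1}^2\}^{z/2}\Big]+\min\{u,\rho_{J+1}^2\}^{z/2}.$$
The $s$-th bracket is a function of $\min\{u,\rho_s^2\}$ with Lipschitz constant $O(\rho_s^{z-2})$. The last term is at most $1/n$. By Fact 1(b), the losses have Gaussian average at most
$$1+O\big(\sqrt{k(r+1)n}\big)\sum_{s=0}^J\sqrt{s+1}\,\Big(\rho_s^{z-1}\sqrt{\log(2k)}+\rho_s^z\sqrt{\log(2n)}\Big).$$
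For $z>1$ the sum is $O(\sqrt{\log(2kn)})$. For $z=1$ it is $O(\sqrt{\log(2k)}\log^{3/2}(2n))$. Now apply Fact 1(a). ∎

## C Lower Bounds

### C.1 A Code with Many Short Lines

Let $Q=2^{12}$. We use three published results.

1. There are curves over $\mathbb F_Q$ of genus $g_i$ with $a_i\to\infty$ rational points, such that $a_i/g_i\to63$ and $a_{i+1}\le64a_i$ (Garcia and Stichtenoth, 1995). We call the sufficiently large $a_i$ *admissible*.
2. A curve of genus $g$ over $\mathbb F_Q$ has at most $(1+\sqrt Q)^{2g}$ divisor classes of each degree (Weil's bound).
3. For each $\epsilon>0$ there is $\xi>0$ such that, for large $N$, any set of unit vectors in $\mathbb R^N$ with pairwise inner products at most $\xi$ has size at most $2^{\epsilon N}$ (Rankin, 1955).

**Lemma 8.** *There are constants $0<\gamma\le1/(2Q)$ and $c_0\ge 3$ such that for every admissible $a$ some linear code $C\subseteq\mathbb F_Q^a$ has the following properties, where $w=\lceil a/2\rceil$.*

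*(i) Its minimum distance is $w$.*

*(ii) It has at least $2^{a/4}$ pairwise non-proportional words of weight $w$.*

*(iii) Any $c_0$ distinct words include two at distance at least $w+\gamma a$.*

We call two words *far* if their distance is at least $w+\gamma a$, and *close* otherwise.

*Proof.* The first step is the argument of Ashikhmin et al. (2001). The curve with $a$ rational points has at most $2^{a/4}$ divisor classes of degree $\lfloor a/2\rfloor$. So one class contains at least $2^{a/2}$ sets of $\lfloor a/2\rfloor$ rational points.

Evaluate the sections of this class at all rational points. A nonzero section has at most $\lfloor a/2\rfloor$ zeros, and each of our sets is the zero set of a section. We obtain a code $C'$ of distance $w$ with at least $2^{a/2}$ non-proportional words of weight $w$.

Next we count close tuples. Replace each symbol by its indicator vector in $\mathbb R^Q$, so that squared distances are twice Hamming distances. Any $m_0$ distinct words have average squared distance at least $w(1-1/m_0)$ from their centroid. A word close to all of them therefore has squared distance from the centroid at most
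$$2(w+\gamma a)-w(1-1/m_0)\le w(1+\xi),\qquad\xi=4\gamma+1/m_0.$$

Subtract the centroid from each such word, and add one coordinate to make its squared norm exactly $w(1+\xi)$. Squared distances remain at least $2w$, so normalized inner products are at most $\xi$. By Rankin's bound, we can fix $\gamma$ small and $m_0$ large so that there are at most $2^{a/16}$ such words. Hence $C'$ has at most $Q^{m_0a}2^{am/16}$ tuples of $m$ distinct, pairwise close words.

Let $C$ be the kernel of a uniformly random linear map $C'\to\mathbb F_Q^e$, where $2^{a/8}\le Q^e<Q2^{a/8}$. A linearly independent $m$-tuple survives with probability $Q^{-em}$. For $m=200m_0$, the expected number of surviving independent close tuples tends to zero.

Non-proportional words survive pairwise independently, so by Chebyshev's inequality (ii) holds with probability tending to one. Any $Q^m$ distinct words include $m$ independent ones, so (iii) holds with $c_0=Q^m$. ∎

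Let $q$ be the largest power of $Q$ with $q\le a/16$, and let $V\subseteq\mathbb F_q^a$ be the $\mathbb F_q$-span of $C$. Then $q=\Theta(a)$ and $2^{4q}\le|V|\le a^a$. Throughout, $a$ is large compared with all constants.

A *line* is a set $x+\mathbb F_qu$ with $x\in V$ and $0\ne u\in C$. Fix $2^{4q}$ of the words in (ii), and call the lines in these directions *short*.

Expand $x\in V$ in a basis of $\mathbb F_q$ over $\mathbb F_Q$. Its support is the union of the supports of its components, which lie in $C$. By averaging, a two-dimensional subcode of $C$ has support of size at least $w(1+1/Q)\ge w+\gamma a$. Thus $V$ has minimum distance $w$, and:

- a nonzero word close to $0$ has the form $\lambda u$ with $\lambda\in\mathbb F_q$ and $u\in C$;
- if $u,u'\in C$ are independent, $\lambda\ne0$, and $\lambda u+\lambda'u'$ is close to $0$, then $\lambda'\in\lambda\mathbb F_Q$.

These facts have two consequences.

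**(P1)** *A point outside a line is close to at most $Q$ of its points.* Translate the outside point to $0$, and let the line have direction $u'$. If $\lambda u$ is a close point on the line, then $u$ and $u'$ are independent. So every close point $\lambda u+\lambda'u'$ has $\lambda'\in\lambda\mathbb F_Q$.

**(P2)** *Any $c_0$ distinct points with no three on a line include a far pair.* Suppose not, and translate one point to $0$. The others have the form $\lambda_ju_j$ with pairwise independent $u_j$. So all the points lie in $\lambda_1C$, contradicting (iii).

Let $K(x,y)$ be the fraction of coordinates on which $x$ and $y$ agree. Set
$$\eta=\frac{\gamma}{2c_0^3},\qquad\alpha=1-\frac wa-\eta,\qquad\Lambda=(q-1)\eta.$$
Note that $\eta\le\alpha\le1/2$. For $x\ne y$ we have $K(x,y)-\alpha\le\eta$, with equality on a short line. For far pairs, $K(x,y)-\alpha\le\eta-\gamma$. All sums over pairs below are over ordered pairs.

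**Lemma 9.** *Every $S\subseteq V$ satisfies $\sum_{x\ne y\in S}(K(x,y)-\alpha)\le\Lambda|S|$.*

*Proof.* Let $s=|S|$. The case $s\le q$ is immediate, so assume $s>q$. Let $m\le q$ be the largest number of points of $S$ on a line.

Suppose first that $m\ge s/c_0^3$. Then $m\ge2Q$. At most $2(s-m)s$ pairs involve a point outside this line. By (P1), at least $2(s-m)(m-Q)\ge(s-m)s/c_0^3$ of them are far. So the sum is at most
$$\eta m(m-1)+(s-m)s\,(2\eta-\gamma/c_0^3)\le\Lambda s.$$

Suppose instead that $m<s/c_0^3$. Draw $c_0$ independent uniform points of $S$. Two coincide with probability at most $c_0^2/(2s)\le1/4$. Three distinct ones lie on a line with probability at most $\binom{c_0}3m/s\le1/6$. By (P2), the points include a far pair with probability at least $1/2$. So $S$ has at least $s^2/c_0^2$ far pairs, and the sum is at most $s^2(\eta-\gamma/c_0^2)\le0$. ∎

### C.2 Packing Lines into a Random Half

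**Lemma 10.** *With probability at least $0.9$, a uniformly random subset of $V$ contains $k_0=\lceil|V|/(200q)\rceil$ disjoint short lines.*

*Proof.* In this proof all lines are short. Each point lies on $D=2^{4q}$ lines, and two lines share at most one point. Initially the points of the random subset are *alive*. A line is alive if all its points are. Put
$$p_t=\tfrac12(1-1/q)^t,\qquad\Delta_t=(1+1/q)^{t+1}Dp_t^{q-1}\qquad(0\le t<q).$$
Then $p_t\ge1/8$ and $\Delta_t\ge2^q$.

We run $q$ rounds. In round $t$, the process *fails* if some point lies on more than $\Delta_t$ alive lines. Otherwise it proceeds as follows.

1. Activate each alive line independently with probability $\pi=1/(q\Delta_t)$.
2. Select every activated line that meets no other activated line.
3. Kill all points of activated lines. An alive point escapes with probability at least $1-1/q$.
4. Kill further points by independent coins, so that each alive point survives with probability exactly $1-1/q$.

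The selected lines are disjoint. If an alive line is not activated, its points survive independently, because no other line contains two of them. Each then survives with probability $(1-1/q)/(1-\pi)$.

*Failure is unlikely.* At $t=0$, an alive point lies on $\mathrm{Bin}(D,2^{1-q})$ alive lines. By Chernoff's bound, this exceeds $\Delta_0$ with probability $\exp(-\Omega(2^q/q^2))$.

Now fix an alive point $x$ in round $t$. Let $X$ count the alive lines through $x$ whose other points survive, treating all lines through $x$ as not activated. If $x$ survives, its new degree is $X$. By the independence just noted,
$$\mathbb EX\le(1-1/q)^{q-1}(\Delta_t+2)\le\Delta_{t+1}-\Delta_t/(10q).$$

We use the Bernstein form of the bounded differences inequality (McDiarmid, 1998). It concerns a function $X$ of independent $\mathrm{Bernoulli}(\pi_j)$ variables, where the $j$-th variable changes $X$ by at most $c_j\le c$. It states that
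$$\Pr[X\ge\mathbb EX+\lambda]\le\exp\Big(-\frac{\lambda^2}{2\sum_j\pi_jc_j^2+2c\lambda/3}\Big).$$
Here at most $q\Delta_t^2$ activations matter, each by at most $q$. At most $q\Delta_t$ coins matter, each by at most $1$. So $\sum_j\pi_jc_j^2\le2q^2\Delta_t$, and $X>\Delta_{t+1}$ has probability $\exp(-\Omega(2^q/q^4))$.

Since $\ln|V|=O(q\log q)$, a union bound shows that the process fails with probability at most $8^{-q}/2$.

*Many lines are selected.* An alive line survives a round with probability at least $(1-1/q)^q$. So the expected number of alive lines in round $t$, counted as zero after a failure, is at least $|V|Dp_t^q/(2q)$. Each is selected with probability at least $\pi(1-\pi)^{q\Delta_t}\ge\pi/4$. The expected number of selected lines is therefore at least
$$\sum_{t<q}\frac{|V|p_t}{8eq^2}\ge\frac{|V|}{175q}.$$

The maximum number of disjoint lines in a set changes by at most one when a point is added. Its variance is thus at most $|V|$, and Chebyshev's inequality proves the lemma. ∎

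### C.3 From Many Optimal Solutions to a Lower Bound

The next lemma is a form of Assouad's argument. Consider a finite set of points with masses $m_p$ and total mass $Z$. Suppose that $2N$ points of mass one are grouped into $N$ pairs. Give the two points of each pair opposite signs $\sigma_p$, uniformly and independently across pairs, and put $\sigma_p=0$ elsewhere.

**Lemma 11.** *Let $\mathcal C$ be a family of solutions with losses in $[0,b]$, each having total weighted loss at least $\mathrm{OPT}$. Suppose that for each $\sigma$ some solution in $\mathcal C$ has losses at most $c_p(\sigma)$, where*
$$\sum_pm_pc_p(\sigma)=\mathrm{OPT}\quad\text{and}\quad\mathbb E\sum_p\sigma_pc_p(\sigma)\le-\kappa N.$$
*Let $\delta=\min\{1/2,\ \kappa\sqrt{Z/n}/(7b)\}$. Then every learner with outputs in $\mathcal C$ has excess risk at least $\delta\kappa N/(2Z)$ relative to $\mathcal C$, on one of the distributions $\mu_\sigma(p)=m_p(1+\delta\sigma_p)/Z$.*

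*Proof.* On average over $\sigma$, the best risk in $\mathcal C$ is at most $(\mathrm{OPT}-\delta\kappa N)/Z$.

If $\sigma$ and $\sigma'$ differ on one pair, then $\mathrm{KL}(\mu_\sigma\|\mu_{\sigma'})\le6\delta^2/Z$. By Pinsker's inequality, the two laws of the sample are within total variation distance $\delta\sqrt{3n/Z}$. Hence
$$\mathbb E\,\big|\mathbb E[\sigma_p\mid\text{sample}]\big|\le\delta\sqrt{3n/Z}.$$
The learner's average risk is therefore at least
$$\big(\mathrm{OPT}-2Nb\delta^2\sqrt{3n/Z}\big)/Z\ge(\mathrm{OPT}-\delta\kappa N/2)/Z.\qquad∎$$

### C.4 Proof of Theorem 6

**The instance.** Take the largest admissible $a$ with $a^a\le k/2$. Then $q=\Theta(\log k/\log\log k)$ and $|V|\le k/2$. Let $T$ be the least even integer with $Tk_0\ge k-|V|$, so that $T|V|=\Theta(kq)$.

For each *layer* $\tau\in[T]$, choose unit vectors $\phi_\tau(x)$ with $\langle\phi_\tau(x),\phi_\tau(y)\rangle=K(x,y)$. Normalized indicator vectors in $\mathbb R^{aq}$ will do. Different layers use orthogonal spaces. Take further orthonormal vectors $e_x,e_x'$ for $x\in V$. The instance has two kinds of points:

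- *ordinary points* $p_{x,\tau}=\phi_\tau(x)+\sqrt\alpha\,e_x$, of mass $1$;
- *anchors* $o_x=\sqrt\alpha\,e_x+e_x'/\sqrt q$, of mass $q$.

The *fiber* of $x$ consists of $o_x$ and all the $p_{x,\tau}$. The total mass is $Z=(T+q)|V|=\Theta(kq)$, and the dimension is at most $Taq+2|V|\le2k$. Squared norms are at most $2$. Rescaling into the unit ball only changes constants, so we omit it.

**The optimum.** For distinct points, let $J(p,p')=\langle p,p'\rangle-\alpha$. This equals $0$ within a fiber, $K(x,y)-\alpha$ within a layer, and $-\alpha$ otherwise. For a cluster $S$ of mass $s$, put $J(S)=\sum_{p\ne p'\in S}m_pm_{p'}J(p,p')$.

Every point satisfies $m_p(\|p\|^2-\alpha)=1$. So the cost of $S$ about its centroid is
$$\sum_{p\in S}m_p\|p\|^2-\frac1s\Big\|\sum_{p\in S}m_pp\Big\|^2=|S|-1-\frac{J(S)}s.\tag{7}$$

**Claim 3.** *If $S$ contains $h$ anchors, then $J(S)/s\le\Lambda(1-h)$.*

*Proof.* Let $s_0$ be the number of ordinary points in $S$. Let $s_1\le s_0$ count those that share their layer with another point of $S$. By Lemma 9, pairs of ordinary points contribute at most $\Lambda s_1$. This settles the case $h=0$. For the other cases, note that $\Lambda\le\alpha q$.

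If $h=1$, let $m$ count the ordinary points outside the fiber of the anchor. A fiber has one point in each layer, so $s_1\le2m$. Hence $J(S)\le2\Lambda m-2\alpha qm\le0$.

If $h\ge2$, each ordinary point lies outside the fibers of at least $h-1$ anchors. Therefore
$$J(S)\le\Lambda s_0-2\alpha q(h-1)s_0-\alpha q^2h(h-1)\le-\alpha q(h-1)s\le-\Lambda(h-1)s.\qquad∎$$

Sum (7) over a partition into at most $k$ clusters. By Claim 3, every solution costs at least
$$\mathrm{OPT}=(T+1)|V|-k-\Lambda(k-|V|).$$

Now choose any $k-|V|$ disjoint short lines within the layers, and call their points *covered*. Make each line a cluster, and make the uncovered part of each fiber a cluster. Claim 3 is tight for all $k$ clusters, so this partition costs exactly $\mathrm{OPT}$.

In this partition a covered point pays $(1-\eta)(1-1/q)$. An uncovered ordinary point pays $1-1/s$, where $s\ge q$ is the mass of its cluster. So each ordinary point pays an amount $c_p$ satisfying
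$$\big|c_p-1+\eta\,\mathbf 1[p\text{ is covered}]\big|\le1/q.\tag{8}$$

**The perturbation.** Pair $p_{x,2j-1}$ with $p_{x,2j}$, so that $N=T|V|/2$. Within each layer the signs are independent and uniform.

Assign each layer a fixed quota of at most $k_0$ lines, with the quotas summing to $k-|V|$. Given $\sigma$, fill each quota with disjoint lines of positive points if possible, and with parallel short lines otherwise. By Lemma 10,
$$\mathbb E\sum_{p\text{ covered}}\sigma_p\ge0.8\,q(k-|V|)\ge0.4\,kq.\tag{9}$$
Since $\sum_p\sigma_p=0$, (8) and (9) give
$$\mathbb E\sum_p\sigma_pc_p\le-0.4\,\eta kq+T|V|/q=-\Omega(N).$$

Apply Lemma 11 to the family of all solutions with centers in the ball. Here $b=O(1)$, $\kappa=\Omega(1)$, and $N$ and $Z$ are both $\Theta(kq)$. The excess risk is therefore $\Omega(\min\{1,\sqrt{kq/n}\})$. ∎

### C.5 Proof of Theorem 7

**Part (a).** Take $r$ orthogonal copies of the ordinary points. In each copy, choose $k-|V|$ disjoint short lines within the layers. These determine $k$ directions in that copy:

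- the $|V|$ vectors $e_x$;
- the vector $c=\frac1q\sum_{y\in\ell}\phi_\tau(y)$ for each chosen line $\ell$ in layer $\tau$.

Let the $j$-th center be the span of the $j$-th directions of the $r$ copies. Let $\mathcal C$ be the family of these solutions.

We have $\|c\|^2=\alpha'$, where $\alpha'=(1+(q-1)(\alpha+\eta))/q\ge\alpha+\eta$. A point of $\ell$ has inner product $\alpha'$ with $c$, so its squared projection on that direction is $\alpha'$.

By (P1), any other point has a nonnegative inner product with $c$ that is at most $\alpha+\eta-\gamma(1-Q/q)\le\alpha$. Its squared projection on that direction is then at most $\alpha^2/\alpha'\le\alpha$. Every point has squared projection exactly $\alpha$ on its own $e_x$.

Hence uncovered points have loss exactly $1$, and covered points have loss $(1+\alpha-\alpha')^{z/2}=1-\Omega(1)$. In particular, all solutions in $\mathcal C$ have the same total loss.

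Use independent signs in the $r$ copies. By (9), Lemma 11 applies with $\kappa=\Omega(1)$ and with $N$ and $Z$ both $\Theta(krq)$. On some distribution, empirical risk minimization over $\mathcal C$ therefore has excess risk $\Omega(\min\{1,\sqrt{krq/n}\})$. This excess risk is at most $2\,\mathrm{dev}(\mu)$.

**Part (b).** Take $2kr$ orthonormal points of mass one, paired arbitrarily. For $z\le2$, each loss is at least the squared distance. The squared projections on $k$ centers sum to at most $kr$, so every solution has total loss at least $kr$.

Given $\sigma$, divide the $kr$ positive points among the centers. This solution has loss $0$ on positive points and loss $1$ on negative points. Lemma 11 applies with $\mathrm{OPT}=N=kr$, $Z=2kr$ and $\kappa=b=1$. ∎
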